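# Differentiating Unbounded Quantum Loops in Any Dimension with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a quantum program with unbounded loops requires derivatives that can be sampled by running the program. Fang, Ying and Wu gave a code transformation for this task, and their main theorem asserts that it is correct on every finite-dimensional program. We prove that it is correct in any dimension whenever the number $N$ of parameterized gates executed has finite mean, on the given input and at the given parameter value. No weaker condition on the law of $N$ suffices. In finite dimension, we show that the earlier theorem can fail at isolated parameter values, and we determine exactly which ones. We then settle the sample complexity. With $p_j=\Pr(N\ge j)$, the best error attainable from $m$ runs is, up to absolute constants,
$$\sum_{j\ge1}\min\{p_j,\sqrt{p_j/m}\}.$$
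One estimator attains this error for every law of $N$ without knowing the law. The lower bound holds for all black-box differentiators, including adaptive ones that entangle different runs.

## 1 Introduction

Automatic differentiation (AD) turns a parameterized program into one that computes its derivative. Classical AD carries derivatives alongside intermediate values. Quantum states cannot be copied, so quantum AD instead perturbs the program and averages over many runs.

Zhu et al. [2] developed this approach for bounded loops. Fang, Ying and Wu [1] extended it to unbounded loops by perturbing one randomly chosen execution of a parameterized gate. Their main result, Theorem 4.4, states that this yields the exact derivative whenever the state space is finite-dimensional. Their Theorem 5.2 bounds the variance when all loops terminate almost surely. All our statements about [1] refer to its arXiv version.

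**Dimension Does Not Decide Differentiability.** Finite dimension excludes even an integer loop counter. It is also insufficient, as a single qubit shows:
$$q:=|0\rangle;\ \ \mathbf{while}\ M[q]=1\ \mathbf{do}\ q:=e^{-i\theta|+\rangle\langle+|}[q]\ \mathbf{od},\tag{1.1}$$
where $M_0=|1\rangle\langle1|$ and $M_1=|0\rangle\langle0|$. After each iteration the loop exits with probability $\sin^2(\theta/2)$. The expectation of the observable $I$ is therefore $0$ for $\theta\in2\pi\mathbb Z$ and $1$ elsewhere.

So Theorems 3.5 and 4.4 of [1] need an extra hypothesis. The gap lies in [1, Appendix E.4], where Dini's theorem is applied to a series whose sum need not be continuous.

**Contributions.**

- A sharp condition for differentiability and for correctness of the transformation in any dimension: $\mathbb E N<\infty$ at the point of differentiation (Theorems 3.2 and 4.1, Proposition 3.3).
- A necessary and sufficient condition in finite dimension, which fails only on a discrete set (Theorem 3.4).
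- An adaptive estimator and a matching lower bound, for every law of $N$ with finite mean and every number of runs (Theorems 5.1 and 5.3).
- Exact rates in concrete cases. For loops with a fixed exit probability they remove the logarithmic overhead of [1], and for heavy-tailed loops they give new exponents (Sect. 6).

**Related Work.** The closest work is [1]. We use its language, its commutator-form rule and its idea of sampling an occurrence. Among later works, Shi, Liu and Peng [3] differentiate analog programs without mid-circuit measurement. Tavakoli and Heidari [4] sample an occurrence geometrically for discounted infinite-horizon objectives and leave the sample complexity open. Theis [5] proves optimality results within the class of shift rules for fixed circuits. We know of no earlier lower bound for quantum programs with a random number of gates.

For classical Markov chains, derivatives over random horizons are studied in [6, 7, 8]. Reachability probabilities of parametric chains are rational functions that can jump when a transition vanishes [9], and Theorem 3.4 is a quantum counterpart. Exponential tails of finite-dimensional quantum loops are known [1, 10].

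Square-root importance sampling and its adaptive tuning are standard; see [11]. Our lower bound combines a trap in the spirit of Elitzur and Vaidman [12] with the overlap argument of Ambainis [13] and of Mitchison, Massar and Pironio [14].

## 2 Challenges and Key Ideas

### 2.1 Differentiability from a Single Point

The derivative should be a sum with one term for each executed gate. Uniform convergence of this sum would require control of the running time near the given parameter. But an arbitrarily small perturbation can send the program into states from which it never halts.

*Our solution:* A first derivative is an interference term between the perturbed and the unperturbed computation. By the Cauchy–Schwarz inequality, it is small on any event that is unlikely for the unperturbed computation alone. This removes all assumptions on nearby parameters and on other inputs. It also lets us abort slow perturbed runs at a small cost in bias.

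### 2.2 The Cost of Many Occurrences

The scheme of [1] probes one occurrence per run. A cleverer scheme might couple weakly to all occurrences, store the results coherently, and measure many runs together. A lower bound must cover such schemes.

*Our solution:* We group the gates into blocks of doubling length. Each block writes into a qubit that is then put out of reach. If the loop stops soon afterwards, this qubit determines the output. Otherwise it is tested, and a detected disturbance ends the run. Learning about a block requires disturbing its qubit, and the tests make all blocks of a run share one unit of disturbance.

## 3 Quantum While-Programs and Their Derivatives

### 3.1 Syntax and Semantics

We use the language of [1], with variables ranging over separable Hilbert spaces:
$$\begin{aligned}P::={}&\mathbf{skip}\mid q:=|0\rangle\mid \bar q:=U[\bar q]\mid \bar q:=e^{-i\theta\sigma}[\bar q]\mid P_1;P_2\\ &\mid\mathbf{if}\ (\Box b\cdot M[\bar q]=b\to P_b)\ \mathbf{fi}\mid\mathbf{while}\ M[\bar q]=1\ \mathbf{do}\ P\ \mathbf{od}.\end{aligned}$$
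Here $\sigma$ is a density operator, so $0\preceq\sigma\preceq I$. We call $\bar q:=e^{-i\theta\sigma}[\bar q]$ a *$\theta$-gate*. All other parameters are held fixed and absorbed into the unitaries $U$.

A program has a finite control-flow graph whose edges carry completely positive maps. The exit has no outgoing edge. At every other location the outgoing maps sum to a channel. A $\theta$-gate has one outgoing edge, called a *$\theta$-edge*.

Write $\mathcal E^\theta_\pi$ for the composition of the maps along a path $\pi$. Call $\pi$ *complete* if it leads from the entry to the exit. The denotational semantics is the path sum ([15], [1, Appendix E.4])
$$[\![P(\theta)]\!](\rho)=\sum_{\pi\text{ complete}}\mathcal E^\theta_\pi(\rho).$$

Let $B$ be a set of paths with a common start, none a prefix of another. These paths describe mutually exclusive events, so $\mathcal E_B^\theta=\sum_{\beta\in B}\mathcal E^\theta_\beta$ is completely positive and does not increase the trace. In particular, it does not increase the trace norm of a Hermitian operator.

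### 3.2 Expectation Functions and Occurrence Terms

Fix a density operator $\rho$, an observable $O$ with $\|O\|\le1$, and a point $\theta_0$. The expectation function and the termination probability are
$$f(\theta)=\operatorname{tr}\big(O[\![P(\theta)]\!](\rho)\big),\qquad \tau(\theta)=\operatorname{tr}[\![P(\theta)]\!](\rho).$$

Probabilities of path events refer to a run of $P(\theta_0)$ on $\rho$. Let $N\le\infty$ be the number of $\theta$-edges in this run. The *tail* of the program is the sequence $p_j=\Pr(N\ge j)$, so that $\mathbb EN=\sum_{j\ge1}p_j$.

Let $R_j$ be the set of paths from the entry that contain $j-1$ $\theta$-edges and end at a $\theta$-gate. For $\alpha\in R_j$, let $\sigma_\alpha$ be the generator of that gate and put $\rho_\alpha=\mathcal E^{\theta_0}_\alpha(\rho)$. Then $\sum_{\alpha\in R_j}\operatorname{tr}\rho_\alpha=p_j$.

For a set $S$ of complete paths, define
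$$\Phi^h_{\alpha,S}=\sum_{\beta:\ \alpha\beta\in S}\mathcal E^{\theta_0+h}_\beta,\qquad a_j(S)=\sum_{\alpha\in R_j}\operatorname{tr}\Big(O\,\Phi^0_{\alpha,S}\big(-i[\sigma_\alpha,\rho_\alpha]\big)\Big).$$
We omit $S$ when it contains all complete paths, and $S^c$ denotes the complement among complete paths. For finite $S$, the product rule shows that $\sum_ja_j(S)$ is the derivative at $\theta_0$ of the contribution of $S$ to $f$.

**Lemma 3.1 (Interference Bound).** For every $S$ and $j$,
$$|a_j(S)|\le\sqrt{p_j\Pr(S,\ N\ge j)}\le p_j.$$

*Proof.* See Appendix A.1. ∎

### 3.3 Differentiability

**Theorem 3.2 (Any Dimension).** If $\mathbb EN<\infty$, then $f$ is differentiable at $\theta_0$ and
$$f'(\theta_0)=\sum_{j\ge1}a_j.\tag{3.1}$$

*Proof.* See Appendix A.2. ∎

**Proposition 3.3 (Sharpness).** Let $1\ge p_1\ge p_2\ge\dots\ge0$ with $\sum_jp_j=\infty$. Then some program with tail $p$ at $\theta_0=0$ has an expectation function that is not differentiable at $0$.

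*Proof.* See Appendix A.3. ∎

In finite dimension we can also treat programs that diverge with positive probability.

**Theorem 3.4 (Finite Dimension).** If the state space is finite-dimensional, then $\sum_j|a_j|<\infty$, and the following are equivalent:

1. $\tau$ is continuous at $\theta_0$.
2. For every $O$, the function $f$ is differentiable at $\theta_0$.
3. For every $O$, the function $f$ is real-analytic near $\theta_0$ and (3.1) holds.

The set of points where these conditions fail has no accumulation point.

*Proof.* See Appendix A.4. ∎

## 4 Automatic Differentiation in Any Dimension

### 4.1 A Single Occurrence

For a sign $\xi=\pm1$, the commutator-form rule of [1], which builds on [16], prepares $\sigma$ in a fresh register. It applies $e^{-i\xi\pi\,\mathrm{SWAP}/4}=(I-i\xi\,\mathrm{SWAP})/\sqrt2$ to that register and $\bar q$, and then ignores the fresh register. Expanding the product gives the channel
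$$\mathcal K_\xi(A)=\tfrac12A+\tfrac12\,\sigma\otimes\operatorname{tr}_{\bar q}A-\tfrac{i\xi}2[\sigma,A].$$
For a uniform sign $\xi$ we thus have, in any dimension,
$$\mathbb E_\xi\big[2\xi\,\mathcal K_\xi(A)\big]=-i[\sigma,A].\tag{4.1}$$

### 4.2 Correctness of the Code Transformation

Let $\mu$ be a distribution on the positive integers. The differential program of [1] acts as follows.

1. It draws $J\sim\mu$ and a uniform sign $\xi$.
2. It runs $P(\theta_0)$, inserting $\mathcal K_\xi$ just before the $J$-th execution of a $\theta$-gate.
3. It measures $O$, with outcome $\lambda$.

The sample is $X=2\xi\lambda/\mu(J)$. It counts as $0$ if the run misses the $J$-th gate or diverges. This is the outcome of the observable called $O_d\otimes O$ in [1].

**Theorem 4.1 (Correctness).** Let $\mu(j)>0$ for all $j$.

1. In any dimension, if $\mathbb EN<\infty$, then $\mathbb E|X|\le2\,\mathbb EN$ and $\mathbb EX=f'(\theta_0)$.
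2. In finite dimension, $f'(\theta_0)=\sum_j\mathbb E[X;J=j]$ holds for every $O$ if and only if $\tau$ is continuous at $\theta_0$.

*Proof.* Given $J=j$, the run is unperturbed until it has followed some $\alpha\in R_j$. Let $S$ be any set of complete paths. By (4.1), whenever $\mu(j)>0$,
$$\mathbb E[X\mathbf 1_S;J=j]=a_j(S),\qquad\mathbb E[|X|;J=j]\le2p_j,\qquad\mathbb E[X^2;J=j]\le\frac{4p_j}{\mu(j)}.\tag{4.2}$$
Sum over $j$ and apply Theorems 3.2 and 3.4. ∎

## 5 Estimation and Sample Complexity

Define
$$\Delta_m(p)=\sum_{j\ge1}\min\{p_j,\sqrt{p_j/m}\},\qquad\Lambda(p)=\sum_{j\ge1}\sqrt{p_j}.$$
If $\mathbb EN<\infty$, then $\Delta_m\to0$ by dominated convergence. Also $\sqrt m\,\Delta_m$ increases to $\Lambda\le\infty$.

### 5.1 An Adaptive Estimator

The following estimator uses at most $2m$ runs.

1. Run $P(\theta_0)$ unchanged $m$ times. Let $\hat p_j$ be the fraction of these pilot runs with $N\ge j$. Let $\hat T$ be the largest path length among them.
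2. If $\hat p_1=0$, return $0$. Otherwise put $\hat\Lambda=\sum_j\sqrt{\hat p_j}$ and $\mu(j)=\sqrt{\hat p_j}/\hat\Lambda$.
3. Draw $m$ samples $X$ with this $\mu$. Abort, with sample $0$, any run that has not finished after $\hat T$ edges of the original graph. Return the average $\hat g$.

**Theorem 5.1 (Upper Bound).** Suppose that $P(\theta_0)$ terminates almost surely on $\rho$ and that $\mathbb EN<\infty$. Then the estimator halts almost surely, and
$$\mathbb E\,|\hat g-f'(\theta_0)|\le4\,\Delta_m(p).$$

*Proof.* See Appendix A.5. ∎

### 5.2 A Matching Lower Bound

An algorithm that reads all the matrices of a program can compute the derivative by classical simulation, with no runs at all. A lower bound must therefore treat the parameter-free operations as black boxes.

**Definition 5.2.** A *black-box differentiator with $m$ runs* is a quantum algorithm with unlimited memory that supervises $m$ runs of $P(\theta_0)$ on $\rho$. It may know $\theta_0$, $\rho$, $O$, the tail, the control-flow graph and the generators. It works in rounds.

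- In each round it applies any joint operation to its memory, the operand registers of the $\theta$-gates of all runs, and all variables of the finished runs.
- It then selects one run, advances it by one edge, and learns which edge was taken.

It may leave runs unfinished. It halts almost surely with a real output.

The definition covers finite differences, shift rules, the schemes of [1, 2] and our estimator. It allows bias, concurrency and entanglement between runs. It does not allow reversing the program or undoing its measurements.

**Theorem 5.3 (Lower Bound).** Let $1\ge p_1\ge p_2\ge\dots\ge0$ be summable and let $m\ge1$. There are two programs with tail $p$ at $\theta_0=0$, differing in one parameter-free unitary, with the following property. Every black-box differentiator with $m$ runs has
$$\Pr\Big(|\hat g-f'(0)|\ge\tfrac1{24}\Delta_m(p)\Big)>\tfrac13$$
on one of them. Their loops terminate almost surely on all inputs, and they are finite-dimensional if $p$ has finite support.

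*Outline of the proof.* We use the programs described in Sect. 2.2, with outputs of opposite sign. The overlap between the two global states changes only when a run finishes with its protected qubit excited. The tests bound the weighted probability of such events, so the overlap stays close to $1$. Appendix A.6 gives the details. ∎

Let $m^*(\delta)$ be the least number of runs that gives error below $\delta$, with probability at least $2/3$, on all almost surely terminating programs with tail $p$.

**Corollary 5.4.** For every nonzero summable tail,
$$\min\{m:\Delta_m<24\delta\}\ \le\ \max\{m^*(\delta),1\}\ \le\ 2\min\{m:\Delta_m\le\delta/12\}.$$
If $\Lambda<\infty$, then $m^*(\delta)=\Theta(\Lambda^2/\delta^2)$ for all small enough $\delta$, with absolute constants. If $\Lambda=\infty$, then $\delta^2m^*(\delta)\to\infty$ as $\delta\to0$.

*Proof.* Combine Theorem 5.3 with Theorem 5.1 and Markov's inequality, and use $\sqrt m\,\Delta_m\uparrow\Lambda$. ∎

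*Comparison with Fang, Ying and Wu.* Let $M_2$ be the number of loops. Let $M_1$ be the static count of $\theta$-gates, which adds over sequences, takes the maximum over branches, and counts each loop body once. For $\mu(j)\propto1/(j\ln^{1+s}(j+e))$ with $0<s\le1$, [1, Theorem 5.2] gives
$$\mathbb EX^2=O\big(M_1^2\ln^{1+s}(M_1+e)+M_1^{3+s}M_2^{2+s}C(M_2)\big),$$
with constants that depend on how fast the loops terminate.

If $L$ is the total number of loop iterations in a run, structural induction gives $N\le M_1(L+1)$. Hence
$$\Lambda\le M_1\sum_{l\ge0}\sqrt{\Pr(L\ge l)},$$
and our sample bound depends on $M_1$ only quadratically.

A different fixed $\mu$ would not give a second moment of order $\Lambda^2$. When $O^2=I$ and the perturbed runs terminate, $\mathbb EX^2=4\sum_jp_j/\mu(j)$, which is at least $4\Lambda^2$ by Cauchy–Schwarz. Suppose $\sum_jp_j/\mu(j)\le C\Lambda^2$ held for all tails. Taking $N\equiv n$ would give $\mu\big((n/2,n]\big)\ge1/(4C)$ for every even $n$, which is impossible for a probability distribution.

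## 6 Case Studies

### 6.1 Repeat-Until-Success Loops

Suppose the loop body contains one $\theta$-gate and is entered with probability $\gamma\ge1/2$ at every test. Then $p_j=\gamma^j$. With $b=1/(1-\gamma)$,
$$\Lambda=\frac{\sqrt\gamma}{1-\sqrt\gamma}=\Theta(b).$$
For small $\delta$ the optimal number of runs is $\Theta(b^2/\delta^2)$. The distribution used in [1] has $\sum_jp_j/\mu(j)=\Theta(b^2\ln^{1+s}b)$.

The repeat-until-success experiment of [1] has $\gamma=1/2$. There the choice $\mu(j)\propto\sqrt{p_j}$ gives $\mathbb EX^2\le4\Lambda^2=12+8\sqrt2<23.4$. The a priori bound in [1, Appendix D.3] is $243.19$.

### 6.2 Loops with a Doubling Schedule

Suppose round $k$ executes $2^k$ gates and is reached with probability $2^{-ak}$, where $a>0$. Such a program needs infinite dimension, and its tail is $p_j=\Theta(j^{-a})$. Splitting $\Delta_m$ at $j=m^{1/a}$ gives the following orders, with constants depending on $a$.

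| Exponent | Optimal error from $m$ runs | Runs for error $\delta$ |
|---|---|---|
| $a>2$ | $m^{-1/2}$ | $\delta^{-2}$ |
| $a=2$ | $m^{-1/2}\ln m$ | $\delta^{-2}\ln^2(1/\delta)$ |
| $1<a<2$ | $m^{-(a-1)/a}$ | $\delta^{-a/(a-1)}$ |

For $a\le1$ the derivative need not exist. The nowhere differentiable program of [1, Example 3.6] has $a=1$, so it lies exactly at the threshold.

### 6.3 Running Time of Finite Variance

Take $p_j=(j\ln(j+e))^{-2}$. Then $\mathbb EN^2<\infty$ but $\Lambda=\infty$. A classical forward-mode derivative bounded by $N$ could be averaged to error $\delta$ in $O(\delta^{-2})$ runs. By Corollary 5.4, no black-box quantum differentiator achieves this rate.

## A Detailed Proofs

### A.1 Proof of Lemma 3.1

Let $\Phi$ be completely positive and trace-nonincreasing, let $\omega\succeq0$ be trace class, and let $0\preceq\sigma\preceq I$. We claim that
$$\big|\operatorname{tr}\big(O\,\Phi(-i[\sigma,\omega])\big)\big|\le\sqrt{\operatorname{tr}\omega\cdot\operatorname{tr}\Phi(\omega)}.\tag{A.1}$$

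Put $W=\Phi^*(O)$ and $H=\sigma-I/2$, so that $\|H\|\le1/2$. The left side of (A.1) equals $2|\operatorname{Im}\operatorname{tr}(WH\omega)|$. By Cauchy–Schwarz it is at most
$$2\sqrt{\operatorname{tr}(W^2\omega)\operatorname{tr}(H^2\omega)}.$$
The Kadison–Schwarz inequality for the completely positive contraction $\Phi^*$ gives $W^2\preceq\Phi^*(O^2)\preceq\Phi^*(I)$. This proves (A.1).

Apply (A.1) to each $\alpha\in R_j$ and use Cauchy–Schwarz on the sum over $\alpha$. The lemma follows because $\sum_\alpha\operatorname{tr}\rho_\alpha=p_j$ and $\sum_\alpha\operatorname{tr}\Phi^0_{\alpha,S}(\rho_\alpha)=\Pr(S,N\ge j)$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: changing one gate at a time.** For Hermitian trace-class $A$, put $\mathcal D_h(A)=A-e^{ih\sigma}Ae^{-ih\sigma}$. Since $\|[\sigma,A]\|_1=\|[\sigma-I/2,A]\|_1\le\|A\|_1$, Taylor's formula gives
$$\|\mathcal D_h(A)\|_1\le|h|\,\|A\|_1,\qquad\|\mathcal D_h(A)+ih[\sigma,A]\|_1\le\tfrac12h^2\|A\|_1.\tag{A.2}$$
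The gate at $\theta_0+h$ minus the gate at $\theta_0$ equals $\mathcal D_h$ followed by the gate at $\theta_0+h$.

Let $B$ be a prefix-free set of paths with a common start, each with at most $n$ $\theta$-edges. Then
$$\|\mathcal E_B^{\theta_0+h}(A)-\mathcal E_B^{\theta_0}(A)\|_1\le n|h|\,\|A\|_1.\tag{A.3}$$
To prove this, split $A$ into its positive and negative parts, so that we may assume $A\succeq0$. Change the parameter at the $j$-th $\theta$-edge of every path, for $j=1,\dots,n$ in turn. The states arriving at that edge have total trace at most $\operatorname{tr}A$, and the continuations are contractions. By (A.2), each change costs at most $|h|\operatorname{tr}A$.

**Step 2: telescoping.** Let $f_j$ be the expectation when the first $j-1$ executed $\theta$-gates use $\theta_0$ and all later ones use $\theta_0+h$. Then $f_1=f(\theta_0+h)$ and $|f_j-f(\theta_0)|\le2p_j\to0$. Moreover,
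$$f_j-f_{j+1}=\sum_{\alpha\in R_j}\operatorname{tr}\big(O\,\Phi_\alpha^h(\mathcal D_h(\rho_\alpha))\big),$$
where $\mathcal D_h$ uses $\sigma_\alpha$. Put $b_\alpha(h)=\operatorname{tr}\big(O\,\Phi^h_\alpha(-i[\sigma_\alpha,\rho_\alpha])\big)$. Summing over $j$ and using (A.2) gives
$$\Big|\frac{f(\theta_0+h)-f(\theta_0)}h-\sum_j\sum_{\alpha\in R_j}b_\alpha(h)\Big|\le\frac{|h|}2\,\mathbb EN.$$
We have $|b_\alpha(h)|\le\operatorname{tr}\rho_\alpha$, and these bounds sum to $\mathbb EN$. By dominated convergence, it remains to show that each $b_\alpha$ is continuous at $0$.

**Step 3: continuity of one term.** Fix $\alpha\in R_j$ and $n\ge j$. Let $S$ consist of the complete paths with more than $n$ $\theta$-edges, and write $\Phi^h_\alpha=\Phi^h_{\alpha,S^c}+\Phi^h_{\alpha,S}$. By (A.3), the first part contributes a function that is continuous at $h=0$.

Every continuation in the second part extends a path of $B=\{\beta:\alpha\beta\in R_{n+1}\}$. Hence (A.3) also gives
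$$\operatorname{tr}\Phi^h_{\alpha,S}(\rho_\alpha)\le\operatorname{tr}\mathcal E_B^{\theta_0+h}(\rho_\alpha)\le p_{n+1}+n|h|.$$
By (A.1), the second part contributes at most $\sqrt{p_{n+1}+n|h|}$ in absolute value. Therefore
$$\limsup_{h\to0}|b_\alpha(h)-b_\alpha(0)|\le2\sqrt{p_{n+1}}.$$
Letting $n\to\infty$ completes the proof. ∎

### A.3 Proof of Proposition 3.3

We first build a loop guard with a prescribed tail. Let $c$ be an integer counter and $z$ a qubit. With $p_0=1$ and $0/0=0$, define a measurement $M^p$ on $c,z$ by
$$M^p_1=\sum_{n\ge0}\sqrt{p_{n+1}/p_n}\;|n,0\rangle\langle n,0|,\qquad M_0^p=\sqrt{I-(M_1^p)^2}.$$
Start all variables in $|0\rangle$ and consider
$$\mathbf{while}\ M^p[c,z]=1\ \mathbf{do}\ q:=e^{-i\theta|+\rangle\langle+|}[q];\ c:=c+1\ \mathbf{od}.$$
This program has tail $p$. After $n$ gates the state of $q$ is, up to a phase,
$$\cos(n\theta/2)|0\rangle-i\sin(n\theta/2)|1\rangle.\tag{A.4}$$

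Suppose first that $p_j\to0$. Take $O=-Y$ on $q$, where $Y$ is the Pauli matrix. Then $f(\theta)=\mathbb E\sin(N\theta)$. If $f$ were differentiable at $0$, we would have $f(\theta)\le C\theta$ for small $\theta>0$. Integrating over $[0,h]$ gives
$$\mathbb E\Big[\frac{1-\cos(Nh)}{Nh^2};\ N\ge1\Big]\le \frac C2.$$
Fatou's lemma then yields $\mathbb EN\le C$, a contradiction.

Suppose instead that $p_j\to p_\infty>0$. At the end of the loop body, measure $q$ in the computational basis and flip $z$ on outcome $1$. The tail at $0$ is unchanged. Now $\tau(0)=1-p_\infty$, whereas $\tau(\theta)=1$ for $0<|\theta|<2\pi$. So $f$ is discontinuous for $O=I$. ∎

### A.4 Proof of Theorem 3.4

Let $F(\theta)=[\![P(\theta)]\!](\rho)$. Let $S_n$ be the finite set of complete paths of length at most $n$, and let $F_n(\theta)$ be its contribution to $F(\theta)$.

**Step 1: $F$ is analytic off a discrete set.** One step of the graph is a linear map $K_\theta$ on tuples of matrices indexed by locations. Its entries are entire functions of $\theta$, and its powers are bounded for real $\theta$. Let $x$ be the initial tuple, and let $C$ extract the exit component. For real $\theta$ and $|z|<1$, Cramer's rule gives
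$$\sum_{n\ge0}z^nCK_\theta^nx=C(I-zK_\theta)^{-1}x=\frac{\sum_kA_k(\theta)(1-z)^k}{\sum_kQ_k(\theta)(1-z)^k}.\tag{A.5}$$
Both sums on the right are finite and have entire coefficients. The denominator is $\det(I-zK_\theta)$.

Let $d$ be the least index with $Q_d\not\equiv0$. The set $Z$ of real zeros of $Q_d$ has no accumulation point. As $z\uparrow1$, the left side of (A.5) tends to $F(\theta)$. For $\theta\notin Z$, this finite limit forces $A_k(\theta)=0$ for $k<d$, and so $F(\theta)=A_d(\theta)/Q_d(\theta)$.

Since $F$ is bounded, the meromorphic function $\tilde F=A_d/Q_d$ has no real pole. Thus $\tilde F$ is real-analytic on $\mathbb R$ and equals $F$ off $Z$. In particular, condition 1 holds off $Z$.

**Step 2: the jumps are positive.** Off $Z$ we have $\tilde F\succeq F_n$. By continuity this holds everywhere, and hence $\tilde F\succeq F$. If $\tau$ is continuous at $\theta_0$, then $\tilde F(\theta_0)$ and $F(\theta_0)$ have the same trace, so they are equal. Therefore condition 1 implies that $F=\tilde F$ near $\theta_0$.

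**Step 3: exponential decay at $\theta_0$.** Put $\epsilon_n=\Pr(S_n^c)$. At $\theta_0$, the trace of (A.5) is a rational function of $z$ that is bounded by $1$ on the open unit disc. It therefore has no pole on the closed disc, and $\epsilon_n$ decays exponentially.

A path with $N\ge j$ has length at least $j$. So Lemma 3.1 gives
$$|a_j|\le\sqrt{\epsilon_{j-1}},\qquad|a_j(S_n^c)|\le\sqrt{\epsilon_{\max\{n,j-1\}}}.$$
Hence $\sum_j|a_j|<\infty$, and
$$\operatorname{tr}\big(OF_n'(\theta_0)\big)=\sum_ja_j(S_n)\longrightarrow\sum_ja_j.\tag{A.6}$$

**Step 4: the derivative.** Assume condition 1. By linearity we may take $0\preceq O\preceq I$. We use the standard fact, underlying Glaeser's inequality, that a nonnegative function with bounded second derivative has a small slope where its value is small.

The function $g_n=\operatorname{tr}(O(F-F_n))$ is nonnegative, and $g_n(\theta_0)\le\epsilon_n$. The function $\operatorname{tr}(OF_n)$ is bounded by $1$ on $\mathbb R$ and is a finite combination of exponentials $e^{i\omega\theta}$ with $|\omega|\le n$. Bernstein's inequality states that $\sup|g'|\le n\sup|g|$ for every such combination $g$. So $\operatorname{tr}(OF_n)$ has second derivative at most $n^2$ in absolute value.

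By Step 2, $|g_n''|\le C'+n^2$ on an interval around $\theta_0$, where neither $C'$ nor the interval depends on $n$. For small $h>0$, Taylor's formula and $g_n(\theta_0\pm h)\ge0$ give
$$|g_n'(\theta_0)|\le\frac{\epsilon_n}h+\frac{(C'+n^2)h}2.$$
With $h=n^{-3}$ the right side tends to $0$. Together with (A.6), this proves condition 3.

Clearly condition 3 implies condition 2. Condition 2 with $O=I$ implies condition 1. ∎

### A.5 Proof of Theorem 5.1

The pilot runs halt almost surely, and the later runs have a time limit. So the estimator halts almost surely.

**Bias.** Let $\hat N$ be the largest value of $N$ in the pilot, and let $S$ be the set of complete paths of length at most $\hat T$. By (4.2), the mean of $\hat g$ given the pilot is $\bar g=\sum_{j\le\hat N}a_j(S)$. By Theorem 3.2,
$$f'(\theta_0)-\bar g=\sum_{j\le\hat N}a_j(S^c)+\sum_{j>\hat N}a_j.$$

Given the pilot, let $\epsilon$ be the probability that a fresh unperturbed run is longer than $\hat T$ or has $N>\hat N$. By symmetry among $m+1$ runs, $\mathbb E\epsilon\le2/(m+1)$.

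We have $\Pr(S^c)\le\epsilon$, and $p_j\le\epsilon$ for $j>\hat N$. So Lemma 3.1 bounds the $j$-th term of either sum by $\min\{p_j,\sqrt{p_j\epsilon}\}$. Jensen's inequality gives
$$\mathbb E|f'(\theta_0)-\bar g|\le\sqrt2\,\Delta_m.$$

**Fluctuation.** Put $\hat\Gamma=\sum_{j\le\hat N}p_j/\sqrt{\hat p_j}$. By (4.2), the variance of $\hat g$ given the pilot is at most $4\hat\Lambda\hat\Gamma/m$.

A nonzero $\hat p_j$ is at least $1/m$, so $\sqrt{\hat p_j}\le\sqrt m\,\hat p_j$. Together with Jensen's inequality, this gives
$$\mathbb E\hat\Lambda\le\sum_j\min\{\sqrt m\,p_j,\sqrt{p_j}\}=\sqrt m\,\Delta_m.$$

For $p_j>0$, the binomial variable $B=m\hat p_j$ satisfies
$$\mathbb E\Big[\frac1B;B>0\Big]\le\mathbb E\frac2{B+1}\le\frac2{(m+1)p_j}.$$
Hence $\mathbb E[\hat p_j^{-1/2};\hat p_j>0]\le\min\{\sqrt m,\sqrt{2/p_j}\}$, and so $\mathbb E\hat\Gamma\le\sqrt{2m}\,\Delta_m$. By Cauchy–Schwarz,
$$\mathbb E|\hat g-\bar g|\le2\sqrt{\mathbb E\hat\Lambda\cdot\mathbb E\hat\Gamma/m}\le2^{5/4}\Delta_m.$$
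The theorem follows because $\sqrt2+2^{5/4}<4$. ∎

### A.6 Proof of Theorem 5.3

For $k\ge1$, put
$$I_k=\{2^k-1,\dots,2^{k+1}-2\},\qquad w_k=p_{2^k-1}-p_{2^{k+1}-1},\qquad u_k=\tfrac16\min\{1,(mw_k)^{-1/2}\},$$
with $u_k=1/6$ if $w_k=0$. Thus $w_k=\Pr(N\in I_k)$ and
$$u_k^2w_k\le\frac1{36m}.\tag{A.7}$$

Let $G(u)$ be the two-qubit rotation that fixes $|00\rangle$ and $|11\rangle$ and maps
$$|10\rangle\mapsto\sqrt{1-u^2}\,|10\rangle+u|01\rangle,\qquad|01\rangle\mapsto\sqrt{1-u^2}\,|01\rangle-u|10\rangle.$$

The programs $P_\pm$ have a counter $c$ and qubits $z,q,r,o$, all with input $|0\rangle$. They use the guard of Appendix A.3:

```
while M^p[c,z] = 1 do
    q := exp(-iθ|+><+|)[q];
    c := c + 1;
    if c + 1 is a power of two then
        if measuring r gives 1 then z := NOT[z]
        else q,r := SWAP[q,r] fi
    fi
od;
c,z,r,o := V±[c,z,r,o]
```

Both tests are projective measurements that are diagonal in the computational basis. The unitary $V_\pm$ applies $G(\pm u_k)$ to $r,o$ if $z=0$ and $c\in I_k$, and does nothing otherwise. The observable is $O=-Y$ on $o$.

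At $\theta=0$ the test of $r$ never gives $1$, so the tail is exactly $p$. Since $p_j\to0$, the loop terminates almost surely on every input. If $p_j=0$ for $j>n$, a counter modulo $n+1$ suffices.

**Step 1: the two derivatives.** The $k$-th SWAP occurs at $c=2^k-1$. It moves the state (A.4) with $n=2^{k-1}$ into $r$ and resets $q$ to $|0\rangle$. If $G(u)$ is applied to this state and $|0\rangle_o$, then $O$ has expectation $u\sin(2^{k-1}\theta)$. Therefore
$$f_\pm(\theta)=\pm\sum_kw_ku_k\sin(2^{k-1}\theta)\prod_{1\le l<k}\cos^2(2^{l-2}\theta).$$
Since $\sum_k2^{k-1}w_k\le\mathbb EN$, dominated convergence gives $f_\pm'(0)=\pm D$, where $D=\sum_k2^{k-1}w_ku_k$.

The function $\varphi(x)=\min\{x,\sqrt{x/m}\}$ is continuous, increasing and subadditive, and $w_ku_k=\varphi(w_k)/6$. The set $I_k$ has $2^k$ elements, and $p_j\le\sum_{l\ge k}w_l$ for $j\in I_k$. Hence
$$\Delta_m=\sum_j\varphi(p_j)\le\sum_k2^k\sum_{l\ge k}\varphi(w_l)\le\sum_l2^{l+1}\varphi(w_l)=24D.\tag{A.8}$$

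**Step 2: the overlap.** Fix a differentiator and consider its first $n$ rounds, padded with idle rounds after it halts. Dilate every operation to an isometry, and keep a record of all selections and edges in an environment. Use the same dilations for $P_+$ and $P_-$.

Let $\psi_t^\pm$ be the global unit vector after round $t$. Let $\phi_t^\pm$ be the vector in round $t$ just before the selected run is advanced. Let $\Pi_{i,k}$ project onto the event that run $i$ is selected, stands at its final statement, and has $z=0$, $c\in I_k$ and $r=1$.

Only the statement $V_\pm$ differs between the two experiments. When it is applied, $o$ is still in the state $|0\rangle$, and
$$\langle0|_o\,G(-u)^\dagger G(u)\,|0\rangle_o=I-2u^2|1\rangle\langle1|_r.$$
It follows that
$$\langle\psi_t^-|\psi_t^+\rangle=\langle\psi_{t-1}^-|\psi_{t-1}^+\rangle-2\sum_{i,k}u_k^2\langle\phi_t^-|\Pi_{i,k}|\phi_t^+\rangle.$$

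Put $x^\pm_{i,k}=\sum_{t\le n}\|\Pi_{i,k}\phi_t^\pm\|^2$. Sum over $t$ and use $2|\langle v|v'\rangle|\le\|v\|^2+\|v'\|^2$ to obtain
$$1-|\langle\psi_n^-|\psi_n^+\rangle|\le\sum_{i=1}^m\sum_ku_k^2\,(x^+_{i,k}+x^-_{i,k}).\tag{A.9}$$

**Step 3: the disturbance available to one run.** Fix a sign and a run $i$. We claim that there are numbers $y_k\ge0$ with
$$x^\pm_{i,k}\le w_ky_k,\qquad\sum_ky_k\le1.\tag{A.10}$$

Add to run $i$ a measurement of $r$ just before $V_\pm$ is applied. The run executes that statement at most once, and the addition has no effect on earlier events. So $x^\pm_{i,k}$ is the probability that this measurement takes place within $n$ rounds, with $z=0$ and $c\in I_k$, and gives $1$.

Two further changes to run $i$ preserve this probability.

- Measure $r$ immediately after each SWAP and hide the result. Until the run finishes, its only accessible variable is $q$. Thus nothing acts on $r$ between a SWAP and the next measurement of $r$, and we have only made that measurement earlier.
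- Draw in advance a hidden integer $\nu\ge0$ with $\Pr(\nu\ge j)=p_j$, and let the guard succeed exactly when $z=0$ and $c<\nu$. This reproduces $M^p$, because $c$ and $z$ always hold basis states.

Let $A_k$ be the event that, within $n$ rounds, the run performs its $k$-th SWAP and the measurement after it gives $1$. Let $y_k$ be the probability of $A_k$ when $\nu$ is set to $\infty$.

After a result $1$, the next test of $r$ sets $z=1$, and no further SWAP occurs. So the events $A_k$ are disjoint, and $\sum_ky_k\le1$.

For every value $\nu\ge2^k-1$, the whole experiment proceeds as for $\nu=\infty$ up to and including the $k$-th SWAP of run $i$ and its measurement. Hence $\Pr(A_k\mid\nu)=y_k$ for these values.

A run that leaves the loop with $z=0$ has $c=\nu$. So the event counted by $x^\pm_{i,k}$ implies both $\nu\in I_k$ and $A_k$. This proves (A.10).

**Step 4: conclusion.** By (A.7), (A.9) and (A.10),
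$$|\langle\psi_n^-|\psi_n^+\rangle|\ge1-\frac{2m}{36m}=\frac{17}{18}.$$
The two states therefore have trace distance at most $\sqrt{35}/18<1/3$, for every $n$. The differentiator halts almost surely, so the same bound holds for the total variation distance between its two output laws. Hence
$$\Pr\nolimits_+(\hat g\le0)+\Pr\nolimits_-(\hat g>0)>\tfrac23.$$
One of these two probabilities exceeds $1/3$. On the corresponding event the error is at least $D$, and $D\ge\Delta_m/24$ by (A.8). ∎
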